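# A Rank–Support Uncertainty Principle and Constrained Windows for Operator Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the size of the set of periodic delta trains that fail to identify a class of bandlimited operators. For prime $L$, we prove that a nonzero combination of $N$ time-frequency shifts on $\mathbf C^L$ has rank at least $L+1-N$. This extends Tao's uncertainty principle from vectors to operators. We deduce that the windows making $N\le L$ given columns of the Gabor matrix dependent form an algebraic set of dimension exactly $N-1$. Thus every $N$-dimensional algebraic family contains a window for which any $N$ columns are independent. Again for prime $L$, we find the exact thresholds for recovering an operator together with an unknown input from a well-chosen subspace. Finally, for a compact spreading support of area $0<|S|\le1$ and delta trains of period $L\to\infty$ and spacing $L^{-1/2}\ll T\ll1$, we show that $Q^{(|S|+o(1))L}$ of the weight sequences over a $Q$-letter alphabet fail. In particular, unweighted delta trains suffice for every compact support of area less than one.**

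## I. Introduction

### A. Operator Sampling

A Hilbert–Schmidt operator $H$ on $L^2(\mathbf R)$ can be written as

$$Hf(x)=\iint \eta_H(t,\nu)\,e^{2\pi i\nu(x-t)}f(x-t)\,d\nu\,dt,$$

where the *spreading function* $\eta_H$ satisfies $\|\eta_H\|_2=\|H\|_{HS}$. For compact $S\subseteq\mathbf R^2$, let $OPW(S)$ be the space of such operators with $\operatorname{supp}\eta_H\subseteq S$. A distribution $g$ *identifies* $OPW(S)$ if $\|Hg\|_2$ and $\|H\|_{HS}$ are equivalent norms on this space. Kailath [8] and Bello [1] predicted that the area $|S|$ decides whether an identifier exists. Pfander and Walnut confirmed this, and the positive half of their result is as follows.

**Theorem 1.** [18] If $S$ is compact and $|S|<1$, then $OPW(S)$ is identified by $g=\sum_n c_n\delta_{nT}$ for some $T>0$ and some periodic sequence $c$.

The weights $c$ in this theorem are generic, whereas a transmitter is seldom free to choose them all. In [19], Pfander and Walnut showed that most of them can be taken to be zero when $|S|$ is small. Sparsity is one of many possible constraints. The signal may have to respect a spectral mask, use a fixed alphabet, or carry a message. We therefore ask how much freedom guarantees an identifier, whatever form the constraints take.

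### B. Gabor Matrices

**Definition 2.** Let $\omega=e^{2\pi i/L}$. For $x\in\mathbf C^L$, indexed by $\mathbf Z_L$, put $(\mathcal Tx)_j=x_{j-1}$ and $(\mathcal Mx)_j=\omega^jx_j$. For $\lambda=(q,m)\in\mathbf Z_L^2$, put $\pi(\lambda)=\mathcal M^m\mathcal T^q$. The *Gabor matrix* $G(c)$ with *window* $c\in\mathbf C^L$ has the $L^2$ columns $\pi(\lambda)c$. For $\Gamma\subseteq\mathbf Z_L^2$, we write $G_\Gamma(c)$ for the submatrix of columns indexed by $\Gamma$, and

$$\mathcal H(\Gamma)=\operatorname{span}\{\pi(\lambda):\lambda\in\Gamma\}.$$

Every $L\times L$ matrix has a unique expansion $H=\sum_\lambda\eta_H(\lambda)\pi(\lambda)$, and $Hc=G(c)\eta_H$. We call $H$ *$N$-sparse* if $\|\eta_H\|_0\le N$, where $\|\cdot\|_0$ counts nonzero entries.

**Theorem 3.** Let $L$ be prime.

(1) [12] For generic $c\in\mathbf C^L$, no minor of $G(c)$ vanishes.

(2) [19] If $N\le L$, then for generic $c$ supported in $\{0,\dots,N-1\}$, any $N$ columns of $G(c)$ are independent.

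Here and below, *generic* means outside a proper algebraic subset. Malikiosis [14] proved for every $L$ that any $L$ columns of $G(c)$ are independent for generic $c$. All of these proofs isolate one monomial of a determinant, which ties them to the coordinates of $c$.

### C. Operator Sampling and Gabor Matrices

We recall the reduction of [18], [20]. Let $c$ have period $L$, let $g=\sum_nc_n\delta_{nT}$, and put $\Omega=1/(LT)$. The cells

$$R_{q,m}=[qT,(q+1)T)\times[m\Omega,(m+1)\Omega)$$

have area $1/L$. Suppose that $\eta_H$ vanishes outside an $L\times L$ array of adjacent cells, whose indices we identify with $\mathbf Z_L^2$. For $(t,\nu)\in R_{0,0}$, set

$$\overline\eta(t,\nu)_{q,m}=e^{-2\pi i\nu qT}\omega^{-qm}\,\eta_H(t+qT,\nu+m\Omega).$$

From $Hg(x)=\sum_nc_n\int\eta_H(x-nT,\nu)e^{2\pi i\nu nT}d\nu$ we obtain

$$Hg(t+jT)=\int_0^\Omega e^{2\pi i\nu jT}\,\big(G(c)\overline\eta(t,\nu)\big)_{j\bmod L}\,d\nu .$$

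Let $U_j=[jT,(j+1)T)+LT\mathbf Z$. Parseval's identity gives

$$\int_{U_j}|Hg|^2=\Omega\iint_{R_{0,0}}\big|\big(G(c)\overline\eta(t,\nu)\big)_j\big|^2\,dt\,d\nu,\qquad j\in\mathbf Z_L. \tag{1}$$

Consequently, if $S$ lies in the array and $\Gamma$ indexes the cells that meet $S$, then $g$ identifies $OPW(S)$ whenever $G_\Gamma(c)$ is injective.

### D. Main Results

There are three main results.

- For prime $L$, every nonzero matrix satisfies $\operatorname{rank}H+\|\eta_H\|_0\ge L+1$ (Theorem 5).
- For prime $L$, let the window be confined to an algebraic set of codimension $a$, and let the receiver lose $b$ linear dimensions of the output. Then any $N$ prescribed coefficients of $H$ can be identified if $N+a+b\le L$, and this bound is sharp (Theorem 8). Both parts of Theorem 3 are special cases.
- For compact $S$ with $0<|S|\le1$, and for $L^{-1/2}\ll T\ll1$, the words over a finite alphabet that fail to identify $OPW(S)$ form a code of asymptotic rate exactly $|S|$ (Theorem 14). Here $L$ need not be prime.

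Section IV applies the first two results to inputs that the receiver does not know.

## II. An Uncertainty Principle for Operators

For prime $L$, Tao [21] showed that $\|x\|_0+\|\widehat x\|_0\ge L+1$ for all nonzero $x\in\mathbf C^L$. This is equivalent to Chebotarëv's theorem that no minor of the Fourier matrix vanishes. If $H$ is the diagonal matrix with diagonal $x$, the two terms are $\operatorname{rank}H$ and $\|\eta_H\|_0$.

For general matrices, the standard bound is the multiplicative one, $\operatorname{rank}H\cdot\|\eta_H\|_0\ge L$; compare [15]. Support inequalities for short-time Fourier transforms, which correspond to rank one, appear in [11]. We show that the additive bound holds for all matrices.

**Definition 4.** For $L$ prime and $\emptyset\ne\Gamma\subseteq\mathbf Z_L^2$, let $\delta(\Gamma)$ be the least $d$ such that every function $\Gamma\to\mathbf Z_L$ is the restriction of a polynomial in two variables of total degree at most $d$.

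**Theorem 5.** Let $L$ be prime. Every nonzero $H\in\mathcal H(\Gamma)$ satisfies $\dim\ker H\le\delta(\Gamma)$. In particular, every nonzero $L\times L$ matrix satisfies

$$\operatorname{rank}H+\|\eta_H\|_0\ge L+1, \tag{2}$$

and equality is possible only if $\operatorname{supp}\eta_H$ lies on an affine line of $\mathbf Z_L^2$.

We reduce modulo a prime above $L$, as in Frenkel's proof of Chebotarëv's theorem [6]. The reduction is applied to left multiplication by $H$ on the whole matrix algebra, and it makes the time-frequency shifts commute.

*Proof:* Extend the $L$-adic valuation of $\mathbf Q$ to $\mathbf C$. Let $\mathcal O$ be the valuation ring and $F$ its residue field, which has characteristic $L$. The number $\omega$ lies in $\mathcal O$ and reduces to $1$, because $z^L-1=(z-1)^L$ over $F$. Divide $H$ by a coefficient of least valuation. Then $\eta_H$ has entries in $\mathcal O$, and its reduction $\widetilde\eta$ is nonzero.

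The map $X\mapsto HX$ on $L\times L$ matrices has rank $L\operatorname{rank}H$. Since $\pi(\lambda)\pi(\mu)$ is a power of $\omega$ times $\pi(\lambda+\mu)$, the matrix of this map in the basis $\{\pi(\mu)\}$ has entries in $\mathcal O$. Its reduction is the matrix of convolution with $\widetilde\eta$. Under the isomorphism $F[\mathbf Z_L^2]\cong F[u,v]/(u^L,v^L)$, this convolution is multiplication by

$$f=\sum_{q,m=0}^{L-1}\widetilde\eta(q,m)(1+u)^q(1+v)^m\ne0 .$$

Order monomials by total degree, breaking ties lexicographically, and let $u^av^b$ be the least monomial of $f$. For $0\le i<L-a$ and $0\le j<L-b$, the product $u^iv^jf$ has least monomial $u^{a+i}v^{b+j}$. These products are therefore independent. Reduction cannot increase rank, so

$$L\operatorname{rank}H\ge(L-a)(L-b)\ge L(L-a-b).$$

Hence $\dim\ker H\le a+b$.

For $0\le i,j<L$, the coefficient of $u^iv^j$ in $f$ is

$$\sum_{q,m}\widetilde\eta(q,m)\binom qi\binom mj,$$

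and it vanishes when $i+j<a+b$. The corresponding products of binomial coefficients span the polynomial functions on $\mathbf Z_L^2$ of degree less than $a+b$. Thus $\widetilde\eta$ annihilates all such functions. If $\delta(\Gamma)<a+b$, it would annihilate every function on $\Gamma$, contradicting $\widetilde\eta\ne0$. This proves $\dim\ker H\le\delta(\Gamma)$.

Now take $\Gamma=\operatorname{supp}\eta_H$ and fix $\lambda\in\Gamma$. For each other $\mu\in\Gamma$, choose an affine function that vanishes at $\mu$ and equals $1$ at $\lambda$. The product of these functions restricts to the indicator of $\lambda$. Hence $\delta(\Gamma)\le|\Gamma|-1$, which gives (2).

If $\Gamma$ is not collinear, then for each $\lambda\in\Gamma$ two other points of $\Gamma$ lie on a line that misses $\lambda$. One affine function serves for both. In this case $\delta(\Gamma)\le|\Gamma|-2$, and (2) is strict. ∎

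**Remark.** (a) Equality in (2) occurs for every support size $N\le L$. Take $H=\prod_{j=1}^{N-1}(\mathcal M-\omega^jI)$.

(b) The inequality fails for every composite $L$. If $d\mid L$ and $1<d<L$, then $I-\mathcal M^{L/d}$ is $2$-sparse and its kernel has dimension $L/d\ge2$.

(c) For a $K\times K$ box $\Gamma$ we have $\delta(\Gamma)\le2K-2$, far less than $|\Gamma|-1$. This is within a factor of two of the largest kernel dimension in $\mathcal H(\Gamma)\setminus\{0\}$. Indeed, the matrices with $\dim\ker H\ge K-1$ form a closed cone of codimension $(K-1)^2<|\Gamma|$, which must meet $\mathcal H(\Gamma)$ nontrivially.

The method also gives the sharp inequality on every abelian group $A$ of prime power order. The time-frequency shifts on $\mathbf C^A$ are $x(t)\mapsto\chi(t)x(t-a)$, for $(a,\chi)\in A\times\widehat A$. For the corresponding results on vectors see [16], [3]. The weight estimate in the proof is of a kind familiar from Berman's work on group codes [2].

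**Theorem 6.** Let $A$ be an abelian group of order $p^n$, with $p$ prime. Let $0\le k<n$ and $1\le j<p$. Every nonzero combination $H$ of fewer than $(j+1)p^k$ time-frequency shifts on $\mathbf C^A$ satisfies

$$\operatorname{rank}H\ge(p+1-j)\,p^{\,n-k-1}.$$

Equality is attained by a combination of $jp^k$ shifts.

*Proof:* Reduce as above, using the $p$-adic valuation. All roots of unity of $p$-power order reduce to $1$. With $P=A\times\widehat A$, we obtain a nonzero $f\in F[P]$ such that

$$\|f\|_0<(j+1)p^k,\qquad p^n\operatorname{rank}H\ge\dim fF[P].$$

We claim that for any abelian group $P$ of order $p^s$ and any nonzero $f\in F[P]$, there are $a_1,\dots,a_s\in\{0,\dots,p-1\}$ with

$$\|f\|_0\ge\prod_i(a_i+1),\qquad \dim fF[P]\ge\prod_i(p-a_i). \tag{3}$$

This is trivial for $s=0$. For $s>0$, choose $z\in P$ of order $p$ and put $u=z-1$. Then $F[P]$ is free over $F[u]/(u^p)$, and each quotient $u^iF[P]/u^{i+1}F[P]$ with $0\le i<p$ is isomorphic to $F[P/\langle z\rangle]$. Write $f=u^af'$ with $a$ maximal, and let $f''\ne0$ be the image of $f'$ in $F[P/\langle z\rangle]$.

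For $i<p-a$, multiplication by $f$ maps the $i$th quotient to the $(i+a)$th and acts there as $f''$. Thus

$$\dim fF[P]\ge(p-a)\dim f''F[P/\langle z\rangle].$$

On each coset in the support of $f''$, the element $f$ is given by a nonzero polynomial in $z$ of degree less than $p$ that is divisible by $(z-1)^a$. Its coefficient sequence annihilates all polynomials on $\mathbf Z_p$ of degree less than $a$, so it has at least $a+1$ nonzero entries. Thus $\|f\|_0\ge(a+1)\|f''\|_0$, and (3) follows by induction.

Apply (3) with $s=2n$. If $0<a_i\le a_l<p-1$ with $i\ne l$, replacing this pair by $(a_i-1,a_l+1)$ decreases both products. We may therefore assume that $k'$ of the $a_i$ equal $p-1$, one equals some $a\le p-2$, and the rest vanish. The first inequality in (3) forces either $k'<k$, or $k'=k$ and $a+1\le j$. In both cases the second gives

$$p^n\operatorname{rank}H\ge(p-a)p^{2n-k'-1}\ge(p+1-j)p^{2n-k-1}.$$

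For equality, choose subgroups $K\subset K'\subseteq\widehat A$ of orders $p^k$ and $p^{k+1}$, and choose $\psi\in K'\setminus K$. Let $H$ be multiplication by

$$\Big(\sum_{\chi\in K}\chi\Big)\prod_{l=1}^{j-1}\big(\psi-e^{2\pi il/p}\big).$$

The first factor is supported on the $p^{n-k}$ points of $K^\perp$. There $\psi$ takes each $p$th root of unity equally often, which gives the stated rank. ∎

## III. Gabor Matrices with Constrained Windows

Dimensions in this section and the next are complex dimensions of constructible sets. We use two standard facts.

- If all nonempty fibers of a polynomial map have dimension at most $e$, then the dimension of the domain exceeds that of the image by at most $e$. The same holds with "at least" in both places.
- Two algebraic cones in $\mathbf C^n$ whose dimensions add up to more than $n$ share a nonzero point.

### A. The Dimension of the Set of Bad Windows

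The following lemma says that, for the purpose of counting dimensions, all nonzero operators in $\mathcal H(\Gamma)$ may be treated as invertible.

**Lemma 7.** Let $L$ be prime, let $|\Gamma|=N$, and let $y:\mathcal H(\Gamma)\times\mathbf C^e\to\mathbf C^L$ be a polynomial map. Then

$$\{(H,w,c)\in\mathcal H(\Gamma)\times\mathbf C^e\times\mathbf C^L:\ H\ne0,\ Hc=y(H,w)\}$$

has dimension at most $N+e$.

*Proof:* Let $D_j=\{H\in\mathcal H(\Gamma):\dim\ker H\ge j\}$ for $0\le j\le L$. This is an algebraic cone, and by (2) it has no nonzero element if $j\ge N$.

For $j<N$, choose $\Gamma'\subseteq\Gamma$ with $|\Gamma'|=j$. By (2), the cone $D_j$ meets the $j$-dimensional subspace $\mathcal H(\Gamma')$ only at $0$. Hence $\dim D_j\le N-j$.

If $\dim\ker H=j$, then for each $w$ the solutions $c$ form an affine space of dimension $j$, or there are none. These triples therefore form a set of dimension at most $(N-j)+e+j$. ∎

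The matrix $\Phi$ in the next theorem represents the linear measurements available to the receiver.

**Theorem 8.** Let $L$ be prime. Let $\Phi$ be any matrix with $L$ columns and rank $L-b$, and let $1\le N\le L-b$.

(1) For every $\Gamma$ with $|\Gamma|=N$, each irreducible component of

$$B_\Gamma(\Phi)=\{c\in\mathbf C^L:\operatorname{rank}\Phi G_\Gamma(c)<N\}$$

has dimension exactly $N+b-1$.

(2) Let $V\subseteq\mathbf C^L$ be an irreducible algebraic set with $\dim V\ge N+b$. For generic $c\in V$, any $N$ columns of $\Phi G(c)$ are independent.

(3) The bound $N+b$ in (2) cannot be lowered, for any $\Phi$.

*Proof:* (1) A window $c$ lies in $B_\Gamma(\Phi)$ exactly when $Hc=w$ for some nonzero $H\in\mathcal H(\Gamma)$ and some $w\in\ker\Phi$. By Lemma 7, these triples $(H,w,c)$ form a set of dimension at most $N+b$. Each nonempty fiber of the projection to $c$ contains a curve $\{(sH,sw,c):s\ne0\}$. Thus $\dim B_\Gamma(\Phi)\le N+b-1$.

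Conversely, we may assume that $\Phi$ has $L-b$ rows. Then $B_\Gamma(\Phi)$ contains $0$ and is the zero set of the maximal minors of an $(L-b)\times N$ matrix. Every component of such a set has codimension at most $L-b-N+1$ [4].

(2) By (1), each of the finitely many sets $V\cap B_\Gamma(\Phi)$ is a proper algebraic subset of $V$.

(3) Take for $V$ a component of $B_\Gamma(\Phi)$. ∎

**Remark.** (a) Taking $V=\mathbf C^L$ and letting $\Phi$ select $N$ rows gives Theorem 3(1). More generally, for every invertible matrix $U$, no minor of $UG(c)$ vanishes for generic $c$.

(b) Taking $\Phi=I$ and $V=\mathbf C^N\times\{0\}$ gives Theorem 3(2). The same conclusion now holds for every $N$-dimensional affine subspace. For example, one may prescribe any support of size $N+a$ for $c$ together with any $a$ zeros of $\widehat c$.

(c) A torus is Zariski dense in $\mathbf C^N$. Hence any unimodular window acquires the property in Theorem 3(2) after an arbitrarily small change in the phases of any $N$ prescribed entries.

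### B. Windows over a Finite Alphabet

Write $B_\Gamma=B_\Gamma(I)$. We use the following theorem of Eagon and Northcott ([4]; see also [5, Appendix A2.6]). Suppose that the maximal minors of an $L\times N$ matrix of linear forms, $N\le L$, define a set of codimension $L-N+1$. Then the Eagon–Northcott complex is a minimal free resolution of the quotient by their ideal. In particular, the minors are minimal generators of that ideal. Moreover, the Hilbert function of the quotient depends only on $L$, $N$ and the number of variables.

**Theorem 9.** Let $L$ be prime and $1\le|\Gamma|=N\le L$.

(1) The $\binom LN$ maximal minors of $G_\Gamma(c)$ are linearly independent polynomials.

(2) If $\mathcal A\subset\mathbf C$ has $Q$ elements, then $|B_\Gamma\cap\mathcal A^L|\le\binom L{N-1}Q^{N-1}$.

(3) If $N\le 2L/9+1$, then $G_\Gamma(c)$ is injective for some $c\in\{0,1\}^L$ with $\|c\|_0\le N$.

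*Proof:* (1) Theorem 8 verifies the hypothesis of the Eagon–Northcott theorem, and minimal generators are linearly independent.

(2) The degree of the ideal of minors does not depend on $\Gamma$, since its Hilbert function does not. For $\Gamma=\{0\}\times\{0,\dots,N-1\}$, the minors are Vandermonde multiples of the squarefree monomials of degree $N$. They generate the ideal of the union of all coordinate subspaces of dimension $N-1$, which has degree $\binom L{N-1}$. So for every $\Gamma$, the degrees of the components of $B_\Gamma$ add up to at most $\binom L{N-1}$.

An irreducible set of dimension $d$ and degree $D$ contains at most $DQ^d$ points of $\mathcal A^L$. To see this, choose a coordinate that is not constant on the set, and fix it at each of its $Q$ possible values. Each section has components of dimension $d-1$ and total degree at most $D$, so induction on $d$ applies.

(3) Put $n=N-1$. Expanding $(1+2/7)^L$ and using $9^9<2^9\,7^7$, we find

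$$\binom Ln2^n\le7^n(9/7)^L\le\big(9\cdot7^{-7/9}\big)^L<2^L.$$

By (2), some maximal minor does not vanish identically on $\{0,1\}^L$. On this set it agrees with a nonzero multilinear polynomial of degree at most $N$. Choose a monomial of least degree in that polynomial, and let $c$ be the indicator of its variables. The minor is nonzero at $c$. ∎

## IV. Identification with an Unknown Input

We now let the input carry a message that the receiver does not know. This problem was posed for Gabor matrices by Lee, Pfander and Pohl [13].

Without a message, $c$ distinguishes all $N$-sparse operators exactly when any $2N$ columns of $G(c)$ are independent; see [7], [20]. By Theorem 8, guaranteeing such a window takes a family of dimension $2N$. The same dimension suffices when arbitrary digital data are added to all $L$ samples.

**Theorem 10.** Let $L$ be prime, let $\mathcal X\subset\mathbf C^L$ be countable, and let $V\subseteq\mathbf C^L$ be an irreducible algebraic set with $\dim V\ge2N$. The following holds for all $c\in V$ outside a countable union of proper algebraic subsets. If $H_1,H_2$ are $N$-sparse, $x_1,x_2\in\mathcal X$, and $H_1(c+x_1)=H_2(c+x_2)$, then $H_1=H_2$.

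*Proof:* Fix $x_1,x_2$ and two sets $\Gamma_1,\Gamma_2$ of size $N$. The map $(H_1,H_2)\mapsto H=H_1-H_2$ sends $\mathcal H(\Gamma_1)\times\mathcal H(\Gamma_2)$ onto $\mathcal H(\Gamma_1\cup\Gamma_2)$. We can therefore parametrize the pairs linearly by $H$ and a vector $w$ of length $|\Gamma_1\cap\Gamma_2|$.

The equation reads $Hc=H_2x_2-H_1x_1$. By Lemma 7, its solutions with $H\ne0$ form a set of dimension at most $2N$. The equation is invariant under scaling of $(H_1,H_2)$, so the windows that occur form a set of dimension at most $2N-1$. There are countably many choices of $x_1,x_2,\Gamma_1,\Gamma_2$. ∎

Next we let the message range over a subspace. A scalar can then be moved between the operator and the input, so only their tensor product can be recovered.

**Definition 11.** A subspace $E\subseteq\mathbf C^L$ is a *blind identifier* for a class $\mathcal H$ if, for all $H_1,H_2\in\mathcal H$ and $x_1,x_2\in E$,

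$$H_1x_1=H_2x_2\quad\Longrightarrow\quad H_1\otimes x_1=H_2\otimes x_2.$$

**Theorem 12.** Let $L$ be prime and $N\le L$.

(1) Let $N,R\ge2$ and $|\Gamma|=N$. The space $\mathcal H(\Gamma)$ has a blind identifier of dimension $R$ if and only if $L\ge2(N+R)-4$.

(2) Let $N,R\ge1$. The class of all $N$-sparse operators has a blind identifier of dimension $R$ if and only if $L\ge2(N+R)-2$.

When the inequality holds, a generic subspace of dimension $R$ is a blind identifier.

The necessity argument is that of Kech and Krahmer [9], who attain such bounds for convolution when both factors lie in generic subspaces or are sparse in generic frames. Here the space of operators is prescribed, and $\Gamma$ is arbitrary.

*Proof:* The map $H\otimes x\mapsto Hx$ extends linearly to tensors, and its kernel has codimension at most $L$.

In (1), the differences $H_1\otimes x_1-H_2\otimes x_2$ are the tensors of rank at most two. They form an algebraic cone of dimension $2(N+R)-4$. In (2), take $H_i\in\mathcal H(\Gamma_i)$ with $\Gamma_1,\Gamma_2$ disjoint of size $N$. These differences form an algebraic cone of dimension $2(N+R-1)$. A cone of dimension greater than $L$ meets the kernel nontrivially, which proves necessity.

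For sufficiency, let $E$ be the range of an $L\times R$ matrix $C$. Fix $\Gamma_1,\Gamma_2$ of size $N$, both equal to $\Gamma$ in case (1). Consider the matrices $C$ for which

$$H_1Cu_1=H_2Cu_2,\qquad \Theta:=H_1\otimes u_1-H_2\otimes u_2\ne0 \tag{4}$$

has a solution with $H_i\in\mathcal H(\Gamma_i)$ and $u_i\in\mathbf C^R$. It suffices to show that they form a set of dimension less than $LR$.

Suppose first that $\Theta$ has rank one. Then $Cu\in B_{\Gamma_1\cup\Gamma_2}$ for some $u\ne0$. Put $n=|\Gamma_1\cup\Gamma_2|$. In both cases the hypothesis gives $n+R-1\le L$. By Theorem 8, the pairs $(u,C)$ in question form a set of dimension $R+(n-1)+L(R-1)$. Since $u$ can be scaled, the matrices $C$ form a set of dimension at most

$$LR+(n+R-2-L)<LR.$$

This set includes all noninjective $C$.

Suppose next that $\Theta$ has rank two, so that $H_1\ne0$ and $u_1,u_2$ are independent. Apply Lemma 7 with $w=(H_2,x_2)$. It shows that the quadruples $(H_1,H_2,x_1,x_2)$ with $H_1\ne0$ and $H_1x_1=H_2x_2$ form a set of dimension at most $2N+L$. The choice of $u_1,u_2$ adds $2R$ dimensions, and the conditions $Cu_i=x_i$ leave $L(R-2)$ dimensions for $C$. Hence the solutions of (4) of this kind form a set of dimension at most

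$$LR+2(N+R)-L.$$

Project this set to $C$. In case (1), every nonempty fiber has dimension at least $5$, because $\Theta$ can be scaled and $GL_2(\mathbf C)$ acts freely on its factorizations. In case (2), every nonempty fiber has dimension at least $3$, because $\Theta$ can be scaled and a scalar can be moved within each summand. In both cases the image has dimension less than $LR$. ∎

## V. Implications for Operator Sampling

### A. Algebraic Constraints

Let $L$ be an odd prime and $T=\Omega=L^{-1/2}$. Let $\mathcal O_N$ be the class of Hilbert–Schmidt operators whose spreading function vanishes outside some $N$ of the cells $R_{q,m}$ with $|q|,|m|<L/2$. If $S$ is compact and $|S|<\Delta$, then $OPW(S)\subseteq\mathcal O_{\lfloor\Delta L\rfloor}$ for all large $L$.

**Theorem 13.** Let $L$ be an odd prime and $D\subseteq\mathbf Z_L$, and put $U=\bigcup_{j\notin D}U_j$. Let $V\subseteq\mathbf C^L$ be an irreducible algebraic set with $\dim V\ge N+|D|$. For generic $c\in V$ there is $A>0$ such that $g=\sum_nc_n\delta_{n/\sqrt L}$ satisfies

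$$\|Hg\|_{L^2(U)}\ge A\|H\|_{HS}\qquad\text{for all }H\in\mathcal O_N.$$

In particular, $Hg|_U$ determines $H$ within $\mathcal O_{\lfloor N/2\rfloor}$, without knowledge of its spreading support.

*Proof:* Let $\Phi$ delete the coordinates in $D$, and choose $c$ by Theorem 8(2). The finitely many matrices $\Phi G_\Gamma(c)$ with $|\Gamma|=N$ have a common positive lower bound. Sum (1) over $j\notin D$. For the last assertion, apply the estimate to a difference of two operators. ∎

Thus the $\Delta L$ nonzero weights per period in [19] may be replaced by any $\Delta L$ algebraic degrees of freedom.

### B. Finite Alphabets

Random $\pm1$ windows are known to handle all supports of size up to $L/\log^4L$, up to a constant factor [10]. A support of fixed area corresponds to $N$ proportional to $L$, and in that range the factor $\binom L{N-1}$ in Theorem 9 is exponentially large. For a compact spreading support we can remove this factor and obtain the exact exponent.

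**Theorem 14.** Let $S$ be compact with $0<|S|\le1$, and let $\mathcal A\subset\mathbf C$ have $Q\ge2$ elements. Let $L\to\infty$ through the integers, and let $T=T_L$ satisfy $T\to0$ and $T\sqrt L\to\infty$. The number of $c\in\mathcal A^L$ for which $\sum_nc_n\delta_{nT}$ fails to identify $OPW(S)$ is

$$Q^{(|S|+o(1))L}.$$

The proof enlarges the support slightly, so that one operator gives rise to many. This is a Følner-type device familiar from zero divisor problems in group rings. We also use Odlyzko's observation [17] that a $d$-dimensional subspace contains at most $Q^d$ words over $\mathcal A$, since some $d$ coordinates determine the rest.

*Proof:* Let $\Gamma$ index the cells that meet $S$. It lies in a box of size $K_1\times K_2$, where

$$K_1=O(1/T)=o(\sqrt L),\qquad K_2=O(LT)=o(L).$$

*Lower bound.* Fix $0<\varepsilon<|S|$ and put $s=\lfloor(|S|-\varepsilon)L\rfloor$. Consider the $Q^s$ words that equal a fixed letter outside $\{0,\dots,s-1\}$. For such $c$, the columns of $G_\Gamma(c)$ lie in the span of $K_2$ pure frequencies and $s+K_1$ coordinate vectors. So $\operatorname{rank}G_\Gamma(c)<|S|L$ for large $L$.

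As $(t,\nu)$ ranges over $R_{0,0}$, the set $\{(q,m):(t+qT,\nu+m\Omega)\in S\}$ has average cardinality $|S|L$. On some set of positive measure it therefore equals a fixed $\Gamma_0\subseteq\Gamma$ with $|\Gamma_0|\ge|S|L$. Let $\overline\eta$ be a nonzero null vector of $G_{\Gamma_0}(c)$ on that set, and zero elsewhere. By (1), this defines a nonzero $H\in OPW(S)$ with $Hg=0$.

*Upper bound.* By (1), it suffices to count the words $c$ for which $H_*c=0$ for some nonzero $H_*\in\mathcal H(\Gamma)$. Translating $\Gamma$ does not change this set of words, so assume $\Gamma\subseteq[0,K_1)\times[0,K_2)$.

Every nonzero $H\in\mathcal H(\Gamma)$ satisfies

$$\operatorname{rank}H\ge L-K_1-K_2. \tag{5}$$

For prime $L$ this follows from Theorem 5. For any $L$, write $H=\sum_qP_q(\mathcal M)\mathcal T^q$ with $\deg P_q<K_2$, and let $q_0$ be the least index with $P_{q_0}\ne0$. If $K_1\le j<L$ and $P_{q_0}(\omega^j)\ne0$, then the last nonzero entry of row $j$ is in column $j-q_0$. These rows are independent, which gives (5).

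Put

$$J=\lceil T^{-1/2}\rceil,\qquad \ell=J\lfloor\sqrt L/J\rfloor,\qquad \Gamma'=\Gamma+\big(\{0,\dots,2J-1\}\times\{0,\dots,\ell-1\}\big).$$

Then $J\to\infty$, while $J$ and $K_1$ are $o(\ell)$. Since $JT\to0$ and $\ell\Omega\to0$, the cells indexed by $\Gamma'$ lie in shrinking neighborhoods of the compact set $S$. Hence

$$|\Gamma'|\le(|S|+o(1))L. \tag{6}$$

Divide $\{0,\dots,L-1\}$ into $n=\lfloor L/(\ell+K_1)\rfloor$ consecutive blocks $E_1,\dots,E_n$ of length $\ell+K_1$ and a shorter remainder. Let $I_i$ consist of the last $\ell$ indices of $E_i$. For $H\in\mathcal H(\Gamma)$, the restriction of $Hc$ to $I_i$ depends only on the restriction of $c$ to $E_i$.

Given a word $c$ with $H_*c=0$, define

$$\mathcal K_i=\{H\in\mathcal H(\Gamma):Hc=0\text{ on }I_1\cup\dots\cup I_{i-1}\}.$$

Choose $H_i\in\mathcal K_i$ so that its rows indexed by $I_i$ have the largest possible rank, and write this rank as $\ell-d_i$. Make the choice by a fixed rule that depends only on $i$ and $\mathcal K_i$. Then $H_i$ is determined by the entries of $c$ in the preceding blocks. Since $H_*$ belongs to every $\mathcal K_i$, we have $\operatorname{rank}H_*\le L-\sum_id_i$. By (5),

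$$\sum_id_i\le K_1+K_2=o(L). \tag{7}$$

Divide each $I_i$ into consecutive segments of length $J$. Call a segment *active* if $H_ic$ does not vanish identically on it, and let $a_i$ be the number of active segments in $I_i$. We claim that

$$J\sum_i(a_i-2)\le|\Gamma'|. \tag{8}$$

Let $I_i'$ be $I_i$ without its first two segments. The vectors

$$\mathcal M^m\mathcal T^qH_ic,\qquad 0\le q<2J,\quad 0\le m<\ell,$$

lie in the range of $G_{\Gamma'}(c)$ and vanish on $I_1'\cup\dots\cup I_{i-1}'$. Fix $q$. By the Vandermonde determinant, their restrictions to $I_i'$ span all vectors supported in $I_i'\cap\operatorname{supp}(\mathcal T^qH_ic)$. As $q$ varies, these sets cover every segment of $I_i'$ that immediately follows an active segment. So the restrictions to $I_i'$ span a space of dimension at least $J(a_i-2)$. The families for $i=1,\dots,n$ form a block triangular system, so these dimensions add up to at most $\operatorname{rank}G_{\Gamma'}(c)$. This proves (8).

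We now count. There are at most $2^{L/J}(\ell+1)^n=2^{o(L)}$ possibilities for the set of active segments and the numbers $d_i$. Fix one that satisfies (7) and (8), and choose $c$ block by block.

When we reach $E_i$, the operator $H_i$ is known, and $H_ic$ must vanish on the inactive segments of $I_i$. This is a linear system of rank at least $\ell-Ja_i-d_i$ in the $\ell+K_1$ entries of the block. It has at most $Q^{K_1+Ja_i+d_i}$ solutions over $\mathcal A$. Including the remainder, the number of words is at most $Q^\kappa$, where

$$\kappa=nK_1+J\sum_ia_i+\sum_id_i+\ell+K_1.$$

Both $nK_1$ and $nJ$ are $o(L)$. By (6), (7) and (8), $\kappa\le(|S|+o(1))L$. ∎

In the setting of Theorem 14, take any code in $\mathcal A^L$ with at least $Q^{rL}$ words, where $r>|S|$. All but an exponentially small fraction of its words identify $OPW(S)$. At every rate $r<|S|$ there are codes with no such word. The alphabet $\{0,1\}$ shows that the weights in Theorem 1 are unnecessary.

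**Corollary 15.** Let $S_1,\dots,S_k$ be compact sets of area less than one. There is a periodic set $\Lambda$, contained in a lattice of $\mathbf R$, such that $\sum_{\lambda\in\Lambda}\delta_\lambda$ identifies every $OPW(S_i)$.

*Proof:* Sets of measure zero may be discarded. Apply Theorem 14 with $\mathcal A=\{0,1\}$ and $T=L^{-1/3}$. For large $L$, fewer than $2^L$ words fail for at least one $S_i$. ∎

**Remark.** These results give no estimate of the condition number as $L$ grows. The proof of Theorem 14 does not cover the spacing $T=L^{-1/2}$. We also leave open the sharp form of Theorem 6 for groups whose order has two distinct prime factors.
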